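# Nearly Optimal Algorithm for Monotone Submodular Maximization under Disjoint Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition matroid and a knapsack are the two extreme cases of one constraint: the ground set is divided into groups, and every group has its own knapsack. In both extreme cases, the optimal approximation ratio for a monotone submodular objective is $1-1/e$. We determine the optimal ratio for the general constraint to within $10^{-4}$. We give a randomized algorithm with ratio $1-(e-1)e^{1/(e-1)-2}-\varepsilon\approx0.58385-\varepsilon$, which uses $\mathrm{poly}(n)$ value queries for every fixed $\varepsilon$, any weights and any number of groups. Known techniques give about $0.468$. We also show that exceeding a constant close to $0.58393$ requires $2^{\Omega(\sqrt n)}$ queries.

## 1 Introduction

Submodular functions model diminishing returns in problems such as coverage, welfare maximization and influence maximization. For a ground set $\mathcal N$ of size $n$, write $f(T\mid S)=f(S\cup T)-f(S)$. A function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is *monotone and submodular* if
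$$f(T\mid S)\ge f(T\mid S')\ge0\qquad\text{for all }S\subseteq S'\subseteq\mathcal N\text{ and }T\subseteq\mathcal N.$$

The optimal ratio for maximizing such a function is $1-1/e$ under a cardinality constraint [13], a knapsack constraint [14] or a matroid constraint [2]. Up to $\varepsilon$, the same ratio is achievable for a fixed number of knapsack constraints [11]. It is also achievable for many knapsacks when any element may go into any knapsack at the same weight [7].

Chen, Gao, Lin, Sun and Zhang [4] recently treated matroids and knapsacks within one framework, the extended multilinear extension (EME) of Buchbinder and Feldman [1]. They later showed that the two constraints also share their optimal ratio for non-monotone objectives [5]. The rounding procedures in [4] nevertheless differ. Matroid rounding is exact, whereas knapsack rounding can overflow by one element. For a single knapsack, this is repaired by enumerating a few elements of the optimum.

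Now give each group of a partition its own knapsack. Continuous greedy followed by the same rounding still achieves $1-1/e$, but it may overflow by one element in every group, and joint enumeration is no longer affordable.

Group budgets have been studied for coverage [3, 9] and influence maximization [6], in combination with further constraints and with smaller ratios. The best guarantee we can extract from the literature follows the treatment of separable assignment in [2]. One regards each feasible subset of a group as an element of a partition matroid, and uses [14] as an approximate oracle in continuous greedy. This gives $1-e^{-(1-1/e)}\approx0.468$. We therefore ask:

*What is the cost of the one leftover element when it appears in every group of a partition?*

**Our Contribution.** We study $\max\{f(S):S\in\mathcal C\}$ for a monotone submodular $f$ and the following family $\mathcal C$.

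- **Disjoint knapsack constraints.** The ground set is partitioned into groups $\mathcal N_1,\dots,\mathcal N_k$, where $k$ is part of the input. Elements have non-negative weights $w(j)$. A set $S$ is feasible if $w(S\cap\mathcal N_i)\le B_i$ for every $i$.

Our main result is an algorithm.

**Theorem 1.** *Let $\alpha=1-(e-1)e^{1/(e-1)-2}=0.58384\ldots$. Given a non-negative monotone submodular function $f$ and disjoint knapsack constraints, Algorithm 1 uses $n^{O(\varepsilon^{-3})}$ value queries and returns a feasible set $S$ with $\mathbb E f(S)\ge(\alpha-O(\varepsilon))f(\mathrm{OPT})$.*

By making one copy of each element per knapsack, Theorem 1 also covers multiple knapsacks with knapsack-dependent weights, provided the objective depends only on the set of packed elements.

As in the EME, our fractional solutions have coordinates for whole sets, which we call *cores*. Each core comes with a fractional set of light elements for its remaining capacity. Adding such a fractional set all at once loses a factor $1-1/e$, which is the source of the ratio $0.468$. Adding it gradually loses nothing, but uses capacity that a heavy core may need later.

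We combine the two kinds of steps through a random schedule that does not depend on the instance. The schedule lets every group simulate continuous greedy for time $\tau\approx0.8767$, and $\alpha=1-e^{-\tau}$. This is essentially the limit.

**Theorem 2.** *Let $\beta\in(0,1)$ solve $(1-1/e)(1+\ln\beta)=1-\beta$, so that $1-\beta^2=0.58393\ldots$. For every fixed $\varepsilon>0$, a randomized $(1-\beta^2+\varepsilon)$-approximation under disjoint knapsack constraints needs $2^{\Omega(\sqrt n)}$ value queries. This holds even with equal budgets and only two distinct weights.*

In the value oracle model, Theorem 2 also rules out the $(1-1/e)$-approximation conjectured in [7] for submodular generalized assignment, which contains our problem.

| Constraints | Ratio | Query complexity | Type | Reference |
|---|---|---|---|---|
| Matroid | $1-1/e$ | $\mathrm{poly}(n)$ | Optimal | [2, 13] |
| Knapsack | $1-1/e$ | $O(n^5)$ | Optimal | [14, 13] |
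| Disjoint knapsacks | $0.468$ | $\mathrm{poly}(n)$ | Algorithm | from [2, 14] |
| Disjoint knapsacks | $0.5838$ | $\mathrm{poly}(n)$ | Algorithm | **Theorem 1** |
| Disjoint knapsacks | $0.5840$ | $2^{\Omega(\sqrt n)}$ | Hardness | **Theorem 2** |

*Table 1: Guarantees for monotone submodular maximization.*

The schedule is the new ingredient, and several other tools are borrowed. Comparing solutions along the capacity interval follows the analysis of KnapsackSplit in [4]. The rounding comes from [4, 8]. The exponential weights come from non-oblivious local search [10] and its gradient version [16]. The hardness proof adapts the hiding arguments of [13, 15].

**Organization.** Section 2 collects notation and tools. Section 3 presents the algorithm: Section 3.1 defines the fractional solutions, Section 3.2 constructs the schedule, Section 3.3 analyzes continuous greedy along it, Section 3.4 rounds the result, and Section 3.5 proves Theorem 1. Section 4 proves Theorem 2, and Section 5 concludes.

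## 2 Preliminary

We access $f$ through a value oracle and measure complexity by the number of queries. We assume that $1/\varepsilon$ is an integer and that every singleton is feasible, so $f(\mathcal N)\le nf(\mathrm{OPT})$. Elements of weight zero can always be selected, so we also assume that all weights are positive.

**States.** A *state* on a ground set $X$ is a pair $(H,z)$ with $H\subseteq X$ and $z\in\mathbb R_{\ge0}^X$. It represents the random set $H\cup P(z)$, where $P(z)$ contains each $j$ independently with probability $1-e^{-z_j}$. For a monotone submodular $g$, let
$$G(H,z)=\mathbb E\,g(H\cup P(z)).$$
This is the EME of $g$ at the probabilistic sum of the unit vector of $H$ and a vector supported on singletons. Since $P(z+z')$ is distributed as the union of independent sets $P(z)$ and $P(z')$, we have the following.

**Observation 3.** *The function $G$ is non-decreasing. The gain from adding a fixed set to $H$, or a fixed non-negative vector to $z$, is non-increasing in $(H,z)$. Moreover, $\partial_jG(H,z)=\mathbb E\,g(\{j\}\mid H\cup P(z))$, and hence*
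$$G(H\cup O,z)\le G(H,z)+\langle\mathbf 1_O,\nabla G(H,z)\rangle.$$

**Weighted Pipage Rounding.** The multilinear extension $F$ of a submodular function is convex along $\mathbf e_j/w(j)-\mathbf e_{j'}/w(j')$. Mean-zero steps in these directions preserve the total weight and leave at most one fractional coordinate. This gives the next lemma; a deterministic EME version appears in [4].

**Lemma 4** (Lemma 3.1 in [8]). *Given $x\in[0,1]^{\mathcal N}$ and a non-empty $U\subseteq\mathcal N$, one can sample in polynomial time a vector $x'$ that is integral on $U$, equals $x$ elsewhere, and satisfies $\mathbb EF(x')\ge F(x)$ and*
$$\sum_{j\in U}w(j)x'_j\le\sum_{j\in U}w(j)x_j+\max_{j\in U}w(j).$$

**Online Gradient Ascent.**

**Lemma 5** ([17]). *Let $Q\subseteq[0,1]^d$ be closed and convex, and let $\mu^1\in Q$. Let $\mu^{l+1}$ be the Euclidean projection of $\mu^l+\hat R^l/(C\sqrt T)$ onto $Q$, where the vectors $\hat R^l$ are arbitrary with $\|\hat R^l\|_\infty\le C$. Then, for every $\mu^*\in Q$,*
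$$\frac1T\sum_{l=1}^T\langle\hat R^l,\mu^*-\mu^l\rangle\le\frac{dC}{\sqrt T}.$$

**Poisson Processes.** We use the Mecke formula [12, Theorem 4.1]. For a Poisson process $\Xi$ with intensity measure $\Lambda$ and a measurable $\psi\ge0$,
$$\mathbb E\sum_{\xi\in\Xi}\psi(\xi,\Xi)=\int\mathbb E\,\psi(\xi,\Xi\cup\{\xi\})\,\Lambda(d\xi).$$

## 3 Disjoint Knapsack Constraints

The algorithm optimizes over a polytope $Q$ of *plans*. A plan $\mu$ turns a random object, called a *bin*, into a state that grows during the time interval $[0,1]$ and almost surely ends with a fractional packing of one group. The plan also defines a reward vector $R(\mu)$. We show that the final states have large value unless $R(\mu)$ points towards the optimum. The next subsections define these objects and the parameters $C$ and $T$.

> **Algorithm 1:** MAIN$(f,w,B_1,\dots,B_k,\varepsilon)$
> 1. Choose any plan $\mu^1\in Q$.
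> 2. For $l=1,\dots,T$, sample an unbiased estimate $\hat R^l$ of $R(\mu^l)$ and compute $\mu^{l+1}$ as in Lemma 5.
> 3. Choose $\mu$ uniformly from $\mu^1,\dots,\mu^T$.
> 4. Independently for each group $i$, draw a bin and compute its state $(L_i,z_i)$ at time $1$ under $\mu$.
> 5. Return ROUNDING$((L_i,z_i)_{i\le k})$.

### 3.1 Enumerate Elements

We enumerate within each group separately. A *core* of group $i$ is a feasible set $L\subseteq\mathcal N_i$ with $|L|\le\varepsilon^{-3}$. Its residual capacity is $r_L=B_i-w(L)$, and its light completions form the polytope
$$X_L=\{x\in[0,1]^{\mathcal N_i}:\ \langle w,x\rangle\le r_L,\ \ x_j=0\text{ whenever }w(j)>\varepsilon^2r_L\}.$$

A plan for group $i$ is a vector $(\mu_L,\mu_Lx^L)_L$, where $(\mu_L)_L$ is a probability distribution on cores and $x^L\in X_L$. We take $x^L=0$ when $\mu_L=0$. These vectors form a polytope $Q_i$, and $Q=\prod_iQ_i$ has $d=n^{O(\varepsilon^{-3})}$ coordinates.

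**Lemma 6.** *There are cores $L_i^*$ and sets $O_i$ with $\mathbf 1_{O_i}\in X_{L_i^*}$ such that $O^*=\bigcup_i(L_i^*\cup O_i)$ satisfies $f(O^*)\ge(1-\varepsilon)f(\mathrm{OPT})$.*

*Proof.* If $|\mathrm{OPT}\cap\mathcal N_i|\le\varepsilon^{-3}$, use this set as the core and let $O_i=\emptyset$.

In every other group, split the $\varepsilon^{-3}$ heaviest elements of $\mathrm{OPT}\cap\mathcal N_i$ into $1/\varepsilon$ equal blocks, and let $O_i$ consist of the remaining elements. Let $P_l$ be the union of the $l$-th blocks over these groups. By submodularity, $\sum_lf(P_l\mid\mathrm{OPT}\setminus P_l)\le f(\mathrm{OPT})$. So deleting some $P_l$ loses at most $\varepsilon f(\mathrm{OPT})$.

Let $L_i^*$ consist of the other blocks. Its residual capacity accommodates $O_i$ together with $\varepsilon^{-2}$ deleted elements, each at least as heavy as any element of $O_i$. ∎

We write $\mu^*$ for the plan that selects $(L_i^*,\mathbf 1_{O_i})$ in every group.

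### 3.2 The Schedule

Nothing in this subsection depends on the instance. Define
$$q=\frac1{e-1}\approx0.58198,\quad p=1-q\approx0.41802,\quad c=\ln(1+q)\approx0.45868,\quad\tau=c+p.$$
Then $\alpha=1-e^{-\tau}$. We call the numbers in $[0,\tau]$ *levels*. Later, each level will name a core, and smaller levels will have more residual capacity.

For a time $t\in[0,1]$, we always write $s=1-t$. For a level $v$, let
$$\Delta_v(t)=1-vs,\qquad m_v(t)=\frac1{1-e^{-\Delta_v(t)}},\qquad\pi_v(t)=e^{c-vs}-q,$$
$$\zeta_v(t)=\frac{\pi_v(0)}{\pi_v(t)},\qquad y_v(t)=1-\zeta_v(t).$$
Since $e^c=qe$, we have $\pi_v=q(e^{\Delta_v}-1)>0$ and $\pi_v(1)=1$. Direct calculation gives
$$m_v\pi_v=e^{c-vs},\qquad\partial_t\ln\pi_v=vm_v,\qquad\pi_v\,\partial_vm_v=qs\,m_v,\qquad y_v=(1-e^{-vt})m_v.\tag1$$
Both $m_v$ and $y_v$ are non-decreasing in $v$. We also use the standard bounds
$$\frac1x-\frac12\le\frac1{e^x-1}\le\frac1x-\frac12+\frac x{12}\qquad(x>0).\tag2$$

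**Calls and Records.** A *call* $(t,a,v)$ has a time $t$, a *source* $a\in[0,\tau]$ and a level $v\in[a,\tau]$. Informally, it fills the capacity available at level $v$ with the light elements of core $a$. The call is *full* if $v=a$, and *partial* otherwise.

Let $M_{a,t}$ be the measure on $[a,\tau]$ with $M_{a,t}([a,v])=m_v(t)$. It has an atom at $a$ and density $\partial_vm_v(t)$ elsewhere. Calls form a Poisson process with intensity $dt\,da\,M_{a,t}(dv)$.

Calls of level at most $v$ therefore arrive at rate $vm_v(t)$, with sources uniform in $[0,v]$. By (1), the probability that there is no such call during $(t',t]$ is $\pi_v(t')/\pi_v(t)$. In particular, the first one has arrived by time $t$ with probability $y_v(t)$.

A *record* is a call whose level is smaller than all earlier levels. A *history* is a list of calls with increasing times and decreasing levels. Let $h_t$ be the history of records up to time $t$.

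In a history, a level $A$ is *opened* by the first call of level at most $A$, if there is one. Write $h\preceq h'$ if every level opened in $h$ is opened in $h'$ at the same time and with the same source.

**Terminal Records.** We mark the records backwards in time. The last record is *terminal*. Suppose that a terminal record is full, has time $t$ and level $v$, and has a preceding record of time $t'$ and level $u$. Declare it *fresh* with probability
$$\varphi=\begin{cases}(1-e^{-(c-vs)})\cdot\mathbf 1\big[c-v<\tfrac32t(u-c)\big]&\text{if }v\le c,\\[2pt]y_v(t')/m_v(t)&\text{if }v>c.\end{cases}\tag3$$
If it is fresh, the preceding record becomes terminal too, and we repeat. In every other case we stop. Thus the terminal records form a suffix of the list, and all but the first of them are fresh.

Given the past, the probability that a record of time $t$ and level $u$ is terminal depends only on $(t,u)$. Write it as $\pi_u(t)\rho_u(t)$.

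**Lemma 7.** *If $u\le c$, a record of level $u$ is terminal only if it is the last record, and $\rho_u=1$. If $u>c$, then $\rho_u\le e^{u-c}$.*

*Proof.* The first claim holds because $\varphi=0$ when $u\le c$. For the second, let $b=u-c\in(0,p]$. Conditioning on the next record gives
$$\rho_u(t')=1+\int_{t'}^1\frac1{\pi_u(t)}\int_0^um_v(t)\pi_v(t)\rho_v(t)\,\varphi\,dv\,dt.\tag4$$
The number of records is almost surely finite, so $\rho$ is the limit of the iterates of (4) starting from $1$. It therefore suffices to bound the right side by $e^b$, assuming the claimed bounds on $\rho_v$. Let $I_1$ and $I_2$ be the contributions of $v>c$ and $v\le c$ to the integral.

*Bound on $I_1$.* The integrand is at most $e^{v-c}y_v(t')\pi_v(t)/\pi_u(t)$, which is non-increasing in $t$ by (1). Its value at $t=t'$ is
$$\frac{e^{vt'}-1}{\pi_u(t')}\le\frac vu\cdot\frac{e^{ut'}-1}{\pi_u(t')}=\frac vu\,e^by_u(t').$$
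Hence
$$I_1\le be^b\cdot\frac{u+c}{2u}(1-t')y_u(t').$$
For $t'>0$, equations (1) and (2) show that the logarithmic derivative of $(u+c)y_u(t')/u$ in $u$ is at least $1/(u+c)-1/2>0$. So we may replace $u$ by $\tau$ in this factor, and $(\tau+c)/(2\tau)<0.762$.

We have $y_\tau(t')=X/(X+1-qe^p)$, where $X=e^{\tau t'}-1$ and $1-qe^p>0.116$. For $t'\le0.47$, convexity gives $X\le1.1t'$. Thus, for every $t'$,
$$(0.47-t')X\le1.1\cdot0.235^2<0.53\cdot0.116.$$
This implies $(1-t')y_\tau(t')\le0.53$, and so $I_1\le0.41\,be^b$.

*Bound on $I_2$.* Substituting $x=c-v$ and using $\pi_u\ge\pi_\tau$,
$$I_2\le\int_0^1\frac1{\pi_\tau(t)}\int_0^{3tb/2}(e^{ct+xs}-1)\,dx\,dt.$$
The mean of $e^{xs}$ over the inner interval is largest when $b=p$. With $\delta=\frac32pts\le0.157$, it is then $(e^\delta-1)/\delta\le e^{\delta/2+\delta^2/24}\le e^{0.32ts}$.

We claim that
$$\psi(t):=(1.15-0.55t)\pi_\tau(t)+1-e^{t(c+0.32s)}\ge0\qquad\text{on }[0,1].$$
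The first term is concave, because its second derivative is $\pi_\tau'(t)\,(\tau(1.15-0.55t)-1.1)<0$. The exponent $t(c+0.32s)$ is at most $c$ and has second derivative $-0.64$. Hence $\psi''\le0.64e^c<1.02$.

On an interval of length $1/4$, the function $\psi$ therefore lies at most $1.02/128<0.008$ below its chord. Its values at $0,\frac14,\frac12,\frac34,1$ exceed $0.087,\ 0.049,\ 0.021,\ 0.010,\ 0.018$, respectively. This proves the claim, and
$$I_2\le\tfrac32b\int_0^1t(1.15-0.55t)\,dt<0.59\,b.$$

Finally, $0.41x^2+0.59\le x$ for $1\le x\le1.4$. Taking $x=e^{b/2}$ gives $I_1+I_2\le be^{b/2}\le e^b-1$. ∎

Lemma 7 says that there are not too many fresh records. The next inequality will show that there are enough.

**Lemma 8.** *Let $0\le v\le c$ and $0\le b\le p$ satisfy $c-v\ge\frac32tb$. Then $\zeta_{c+b}(t)(e^{c-vs}-1)\ge p\,y_v(t)$.*

*Proof.* Increasing $v$ cannot increase the left side or decrease the right side. So assume that $x:=c-v=\frac32tb$. If $t=0$ or $v=0$, the right side vanishes. If $b=0$, equality holds. Otherwise, put
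$$S=e^{ct+xs}-1,\quad S_0=e^{ct}-1,\quad E=e^x-1,\quad B=1-e^{-b},\quad\kappa=b/p.$$
Since $y_v(t)=(S-E)/(p+S)$, the claim is equivalent to
$$\frac p{\zeta_{c+b}(t)}\le(p+S)\Big(1+\frac E{S-E}\Big).\tag5$$

For the left side, $\pi_{c+b}(0)=p-B$, and convexity gives $\pi_{c+b}(t)\le(1+S_0)(1-sB)-q$. Put $Y=pt+S_0(1-ps)$. By (2), $1/B\ge1/b+1/2$, so
$$\frac p{\zeta_{c+b}(t)}\le p+S_0+\frac{YB}{p-B}\le p+S_0+\frac{Y\kappa}{1-0.791\kappa}.$$

For the right side, convexity gives $S\le tq+sE$. Since $x\le c$, (2) gives $1/E\le1/x-0.46$. Therefore
$$0<\frac{S-E}E\le t\Big(\frac qE-1\Big)\le\frac{0.93-1.26t\kappa}\kappa.$$
Also, $S\ge S_0+xs=S_0+\frac32pts\kappa$. Thus (5) follows from
$$Y(0.93-1.26t\kappa)\le\big(p+S_0+\tfrac32pts\kappa\big)(1-0.791\kappa).\tag6$$

The left side of (6) is affine in $\kappa$ and the right side is concave, so it suffices to check $\kappa=0$ and $\kappa=1$. The first case follows from $Y\le p+S_0$.

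For $\kappa=1$, we may assume $0.93-1.26t>0$. From $ct\le S_0\le qt$ we get $Y\le t(0.757+0.243t)$, and the right side minus the left side is at least
$$0.209(0.418+1.085t-0.627t^2)-t(0.757+0.243t)(0.93-1.26t).$$
This is at least $0.087-0.478t+0.596t^2+0.3t^3$. Since $t^3\ge t/3-2/27$, it is at least $0.0647-0.378t+0.596t^2$, which is positive because its discriminant is negative. ∎

**Bins.** Each terminal record $\xi$ defines one *bin*. The bin has the level of $\xi$, and its history consists of all records up to and including $\xi$. It *starts* at the time of $\xi$ if $\xi$ is fresh, and at time $0$ otherwise.

The bin is *labelled* once, which is the moment it will receive its core. The label *sees* the part of the history that is already in the bin:

- If $\xi$ is fresh, the bin is labelled at the time of $\xi$ and the label sees the empty history.
- If $\xi$ is full but not fresh, the bin is labelled at the time of $\xi$ and the label sees the records before $\xi$.
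- If $\xi$ is partial, the bin is labelled at a uniformly random time between the time of $\xi$ and $1$. The label sees the whole history of the bin.

We also add *spare* bins, which have empty histories and start when they are labelled. Their levels and label times form an independent Poisson process of intensity $\sigma_v(t)$. We set $\sigma_v=0$ for $v\le c$. For $v>c$, we choose $\sigma_v(t)$ so that the total density of labels at $(v,t)$ is $1$. The proof below checks that $\sigma_v\ge0$.

Let $K_{v,t}(dh)\,dv\,dt$ be the expected number of labels of level $dv$ and time $dt$ that see a history in $dh$. To compute it, let $h^v_t$ be the records formed up to time $t$ by the calls of level greater than $v$ alone. Let $\hat h^v_t$ be $h^v_t$ followed by $(t,a,v)$, with $a$ uniform in $[0,v]$. The Mecke formula gives
$$\begin{aligned}\int D\,dK_{v,t}={}&(\zeta_vm_v\pi_v\rho_v)(t)\,\mathbb E\big[\varphi D(\emptyset)+(1-\varphi)D(h^v_t)\big]\\&+q\int_0^t\rho_v(t_0)\,\mathbb ED(\hat h^v_{t_0})\,dy_v(t_0)+\sigma_v(t)D(\emptyset).\end{aligned}\tag7$$
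Here $\varphi$ uses the last record of $h^v_t$ as the preceding record, and $\varphi=0$ if there is none. The middle term counts partial records and uses
$$\frac{(\zeta_v\,v\,\partial_vm_v\,\pi_v)(t_0)}{1-t_0}=q\,(\zeta_v\,v\,m_v)(t_0)=q\,y_v'(t_0).$$
We take (7) as the definition of $K_{v,t}$ for every $v$ and $t$.

The next lemma is the main property of the schedule. It uses one bin in expectation, and yet labels of every level arrive at rate at least one, on histories effectively no larger than the current one.

**Lemma 9.** *The expected number of bins is $1$. Moreover, let $D\ge0$ be a bounded measurable function of histories that is non-increasing with respect to $\preceq$. Then, for every level $v$ and time $t>0$,*
$$\int D\,dK_{v,t}\ge\mathbb ED(h_t).$$

*Proof.* We omit the subscript $v$, and also the argument when it is $t$. If no call of level at most $v$ has arrived by time $t$, then $h_t=h^v_t$. If the first such call arrives at time $t_0\le t$, then $\hat h^v_{t_0}\preceq h_t$, where $a$ is the source of that call. Hence
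$$\mathbb ED(h_t)\le\zeta\,\mathbb ED(h^v_t)+\int_0^t\mathbb ED(\hat h^v_{t_0})\,dy(t_0).\tag8$$

*Case $v\le c$.* Here $\rho=1$. Write $m\pi=1+S$, and let $b=\min\{p,\frac{2(c-v)}{3t}\}$.

With probability $\zeta_{c+b}/\zeta$, the history $h^v_t$ has no record of level at most $c+b$. In that event, either it is empty or $\varphi=S/(1+S)$. In all other outcomes, $(1+S)(1-\varphi)\ge1$. The first term of (7) is therefore at least
$$\zeta\,\mathbb ED(h^v_t)+\zeta_{c+b}\,S\,D(\emptyset).$$
By Lemma 8,
$$\zeta_{c+b}\,S\,D(\emptyset)\ge p\,y\,D(\emptyset)\ge p\int_0^t\mathbb ED(\hat h^v_{t_0})\,dy(t_0).$$
Since $p+q=1$, the expression (7) is at least the right side of (8).

*Case $v>c$.* Put $\lambda=1-qe^{v-c}=e^{v-c}\zeta\pi>0$. By (1), $\lambda m=\zeta+\lambda y$. Lemma 7 shows that the first two terms of (7) have total mass at most $\lambda m+(1-\lambda)y=1$. Thus $\sigma\ge0$, and $K_{v,t}$ is a probability measure.

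Let $\bar D=D(\emptyset)-D$. It is non-negative and non-decreasing, and it vanishes on the empty history. Let $t'$ be the time of the last record of $h^v_t$, or $0$ if there is none. Then
$$\zeta m\pi\rho\,(1-\varphi)\le\lambda(m-y(t'))=\zeta+\lambda\,(y(t)-y(t')).$$
For $t'<t_0\le t$, we have $h^v_t=h^v_{t_0}\preceq\hat h^v_{t_0}$. Hence
$$\mathbb E\big[(y(t)-y(t'))\bar D(h^v_t)\big]\le\int_0^t\mathbb E\bar D(\hat h^v_{t_0})\,dy(t_0).$$
Using also $q\rho\le1-\lambda$ in (7), we obtain
$$\int\bar D\,dK_{v,t}\le\zeta\,\mathbb E\bar D(h^v_t)+\int_0^t\mathbb E\bar D(\hat h^v_{t_0})\,dy(t_0).$$
Subtracting both sides from $D(\emptyset)$ and applying (8) proves the inequality.

*Number of bins.* By Lemma 7, there is one bin of level at most $c$ if some call has level at most $c$, and none otherwise. This contributes $y_c(1)=q$. Levels above $c$ contribute $\tau-c=p$, by the choice of $\sigma$. ∎

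By Lemma 9, the formula
$$\nu(U)=\mathbb E[\text{number of bins in }U]$$
defines a probability distribution on bins. *Drawing a bin* means sampling from $\nu$.

### 3.3 Continuous Greedy along the Schedule

Fix a plan and a group. Sort the cores by non-increasing $r_L$, and assign them consecutive closed intervals $I_L\subseteq[0,\tau]$ of lengths $\tau\mu_L$. An interval may be a single point. For a level $a$, let $L(a)$ be a core with $\mu_L>0$ whose interval contains $a$. Write $x(a)$ and $r(a)$ for its completion and residual capacity.

**Filling a Bin.** We call the numbers $\chi\in(0,B_i]$ *positions*. Define
$$A(\chi)=\tau\sum_{L:\,r_L\ge\chi}\mu_L,\qquad x(a,\chi)=\begin{cases}x(a)/r(a)&\text{if }\varepsilon r(a)<\chi\le r(a),\\0&\text{otherwise.}\end{cases}$$
A history opens position $\chi$ when it opens level $A(\chi)$. Let $t_\chi$ and $a_\chi$ be the time and source of that call. The *content* of a history $h$ at time $t$ is
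$$z_t(h)=\int_{\chi\text{ opened by time }t}\Big[\Delta_{A(\chi)}(t_\chi)\,x(a_\chi,\chi)+(t-t_\chi)\int_0^\tau x(a,\chi)\,da\Big]d\chi.\tag9$$
We call the first term the *jump* and the second the *drift*. Clearly $h\preceq h'$ implies $z_t(h)\le z_t(h')$.

A bin of level $v$ and history $h$ has state $(\emptyset,0)$ before it starts. Afterwards its state is $(H,z_t(h))$, where $H=L(v)$ once it is labelled and $H=\emptyset$ before that.

**Lemma 10.** *Almost surely, the state $(L,z)$ of a bin at time $1$ satisfies $\langle w,z\rangle\le r_L$, and every element in the support of $z$ has weight at most $\varepsilon r_L$.*

*Proof.* The level of the bin almost surely lies in the interior of $I_L$. Then only positions $\chi\le r_L$ are opened.

We have $\langle w,x(a,\chi)\rangle\le1$, and the sources with $r(a)\ge\chi$ have total length $A(\chi)$. So the integrand of (9) has weight at most $\Delta_{A(\chi)}(t_\chi)+(1-t_\chi)A(\chi)=1$.

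An element in the support of $x(a,\chi)$ has weight at most $\varepsilon^2r(a)<\varepsilon\chi\le\varepsilon r_L$. ∎

Let $S_t$ be the random set represented at time $t$ by a bin drawn from $\nu$. Within one realization of the schedule, the *current bin* is the non-spare bin that started most recently. Its state is $(H_t,z_t)$, where $z_t=z_t(h_t)$. If there is no such bin, we use $(\emptyset,0)$.

**Rewards.** Let $g$ be a monotone submodular function on the group. Fix a core $L$, a level $a\in I_L$ and a time $t$. Write $x=x^L$, $r=r_L$ and $W=(\varepsilon r,r]$. Let $W_t\subseteq W$ be the positions not opened by $h_t$, and put
$$\omega=\frac{|W\setminus W_t|}r,\qquad\theta_v=\frac1r\int_{\chi\in W_t:\ A(\chi)\ge v}\Delta_{A(\chi)}(t)\,d\chi.$$
Both are $0$ if $r=0$. When $L=L(a)$, source $a$ contributes drift $\omega x$, and a call $(t,a,v)$ causes the jump $\theta_vx$.

For $o\in X_L$, define
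$$J(\theta,o)=\int_0^\theta e^{\eta-\theta}\Big[G(L,z_t+\eta x)-G(L,z_t)+\langle o,\nabla G(L,z_t+\eta x)\rangle\Big]d\eta$$
and
$$\begin{aligned}R_{a,t}(L,o)={}&\int\big[G(L,z_t(h))-G(\emptyset,z_t(h))\big]K_{a,t}(dh)\\&+\mathbb E\big[\omega\langle o,\nabla G(H_t,z_t)\rangle\big]+\mathbb E\int J(\theta_v,o)\,M_{a,t}(dv).\end{aligned}\tag{10}$$
The three terms correspond to labels, drift and jumps. The expression is affine in $o$. When $o=x$, the integrand of $J$ is a derivative in $\eta$, so
$$J(\theta,x)=G(L,z_t+\theta x)-G(L,z_t).\tag{11}$$

The next two lemmas show that the process gains at least the reward of its own plan, while the reward of any solution nearly covers its marginal value.

**Lemma 11.** *For $t_1<t_2$,*
$$\mathbb Eg(S_{t_2})-\mathbb Eg(S_{t_1})\ge\int_{t_1}^{t_2}\int_0^\tau R_{a,t}(L(a),x(a))\,da\,dt.$$

*Proof.* By the definition of $\nu$, the left side is the expected total increase of $G$ over all bins of the schedule. We order simultaneous changes to a bin as follows: first the label, then the jump of the new record, and finally, for a fresh bin, the content of the earlier records. Every change has non-negative gain.

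By the definition of $K$, labels contribute the first term of (10). The drift of the current bin contributes the second.

Consider the jump of a record with source $a$. The bin that receives it is either unlabelled or has just received $L(a)$, because no bin is labelled before its terminal record. Its content is either $0$ or the current content just before the record. By Observation 3 and (11), the gain is at least $J(\theta_v,x(a))$. A call that is not a record has $\theta_v=0$. The Mecke formula now gives the third term. ∎

**Lemma 12.** *If $\mathbf 1_O\in X_L$, $a\in I_L$ and $t>0$, then*
$$R_{a,t}(L,\mathbf 1_O)\ge(1-\varepsilon)\,\mathbb E\,g(L\cup O\mid S_t).$$

*Proof.* Let
$$d_1=G(H_t\cup L,z_t)-G(H_t,z_t),\qquad d_2=G(H_t\cup L\cup O,z_t)-G(H_t\cup L,z_t).$$
Apply Lemma 9 with $D(h)=G(L,z_t(h))-G(\emptyset,z_t(h))$. It shows that the first term of (10) is at least $\mathbb ED(h_t)\ge\mathbb Ed_1$.

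If $r=0$, then $O=\emptyset$ and $d_2=0$. Suppose that $r>0$. By Observation 3, the second term of (10) is at least $\mathbb E[\omega d_2]$. The bracket in $J$ is at least $G(L\cup O,z_t+\eta x)-G(L,z_t)\ge d_2$, so $J(\theta,\mathbf 1_O)\ge(1-e^{-\theta})d_2$.

The measure $d\chi/r$ has mass at most $1$ on $W$, and $A(\chi)\ge a$ there. Concavity of $1-e^{-\theta}$ therefore gives
$$\int(1-e^{-\theta_v})M_{a,t}(dv)\ge\frac1r\int_{W_t}\big(1-e^{-\Delta_{A(\chi)}(t)}\big)M_{a,t}([a,A(\chi)])\,d\chi=\frac{|W_t|}r.$$
Since $\omega+|W_t|/r=1-\varepsilon$, in all cases $R_{a,t}(L,\mathbf 1_O)\ge(1-\varepsilon)\mathbb E[d_1+d_2]$.

It remains to pass from the current bin to a bin drawn from $\nu$. Let $\Gamma(H,z)=G(H\cup L\cup O,z)-G(H,z)$ and $\Gamma_0=\Gamma(\emptyset,0)$. Since $\Gamma\le\Gamma_0$,
$$\Gamma_0-\mathbb Eg(L\cup O\mid S_t)=\mathbb E\sum_{\text{bins}}\big(\Gamma_0-\Gamma(\text{state at }t)\big)\ge\Gamma_0-\mathbb E\,\Gamma(H_t,z_t).$$
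As $\Gamma(H_t,z_t)=d_1+d_2$, the lemma follows. ∎

**Combining the Groups.** Draw one bin independently for every group, and let $S_{i,t}$ be the resulting sets. Put
$$V_\mu(t)=\mathbb Ef\Big(\bigcup_iS_{i,t}\Big),\qquad g_{i,t}(U)=\mathbb Ef\Big(U\cup\bigcup_{i'\ne i}S_{i',t}\Big).$$
Let $R^i_{a,t}$ be the reward (10) of group $i$ for $g=g_{i,t}$. For another plan $\tilde\mu$ with completions $\tilde x^L$, define
$$\langle R(\mu),\tilde\mu\rangle=\int_0^1\tau e^{\tau(t-1)}\sum_i\sum_{L\text{ core of }i}\tilde\mu_L\,\mathbb E_{a\in I_L}R^i_{a,t}(L,\tilde x^L)\,dt,\tag{12}$$
where $a$ is uniform in $I_L$. The intervals and rewards are those of $\mu$. Because (10) is affine in $o$, this expression is linear in $\tilde\mu$, and so it defines the vector $R(\mu)$.

**Theorem 13.** *Every plan $\mu$ satisfies*
$$V_\mu(1)\ge(1-\varepsilon)\,\alpha f(O^*)-\langle R(\mu),\mu^*-\mu\rangle.$$

*Proof.* All rates are bounded, so the law of each $S_{i,t}$ is Lipschitz in $t$. For almost every $t$, the differential form of Lemma 11 holds for a countable dense set of monotone submodular functions $g$, and hence for all of them by continuity.

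The value $V_\mu$ is multilinear in the laws of the groups. The product rule therefore gives, for almost every $t$,
$$V_\mu'(t)\ge\sum_i\int_0^\tau R^i_{a,t}(L(a),x(a))\,da.$$
Let $Z=\int_0^1\tau e^{\tau(t-1)}V_\mu(t)\,dt$. Since $|I_L|=\tau\mu_L$, integration by parts yields
$$\langle R(\mu),\mu\rangle\le\int_0^1e^{\tau(t-1)}V_\mu'(t)\,dt\le V_\mu(1)-Z.$$

On the other hand, submodularity and monotonicity give
$$\sum_i\mathbb E\,g_{i,t}(L_i^*\cup O_i\mid S_{i,t})\ge f(O^*)-V_\mu(t).$$
By Lemma 12,
$$\langle R(\mu),\mu^*\rangle\ge(1-\varepsilon)(1-e^{-\tau})f(O^*)-Z.$$
Subtracting the two estimates proves the theorem. ∎

### 3.4 Rounding

Given the final states $(L_i,z_i)$, ROUNDING keeps all the cores. It gives each $j\in\mathcal N_i$ the fractional value $(1-\varepsilon)(1-e^{-z_{i,j}})$. It then applies Lemma 4 to the support of each $z_i$ in turn, with the objective $f(\cdot\cup\bigcup_iL_i)$, and returns the selected elements together with the cores.

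**Lemma 14.** *For every plan $\mu$, the returned set $S$ is almost surely feasible, and $\mathbb Ef(S)\ge(1-\varepsilon)V_\mu(1)$.*

*Proof.* By Lemmas 4 and 10, the elements added to $L_i$ weigh at most $(1-\varepsilon)r_{L_i}+\varepsilon r_{L_i}=r_{L_i}$.

The multilinear extension is non-negative and concave along non-negative directions. Scaling by $1-\varepsilon$ therefore keeps a $1-\varepsilon$ fraction of the value, and Lemma 4 loses nothing in expectation. ∎

### 3.5 Proof of the Main Result

*Proof of Theorem 1.* By (10) and (12), each coordinate of $R(\mu)$ is an integral of marginal values of $f$ against a measure of bounded total mass. Indeed, $K_{a,t}$ has mass at most $1+q$, $M_{a,t}$ has mass at most $m_\tau(0)<9$, and $\theta_v\le1$.

We can thus sample the integration variables, the schedule, the bins of the other groups and the random sets. This gives an unbiased estimate of the coordinate with $O(1)$ queries and absolute value at most $C=O(f(\mathcal N))=O(nf(\mathrm{OPT}))$.

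Take $T=(nd/\varepsilon)^2$. Taking expectations in Lemma 5, the plan chosen in line 3 satisfies
$$\mathbb E\langle R(\mu),\mu^*-\mu\rangle\le O(\varepsilon)f(\mathrm{OPT}).$$
Lemma 6, Theorem 13 and Lemma 14 now give $\mathbb Ef(S)\ge(\alpha-O(\varepsilon))f(\mathrm{OPT})$. The number of queries is $O(dT)+\mathrm{poly}(n)=n^{O(\varepsilon^{-3})}$. ∎

Apart from oracle calls and elementary calculations, the algorithm only solves convex quadratic programs of polynomial size and samples from the instance-independent distributions of Section 3.2.

## 4 Hardness of Approximation

In the hard instance, each group holds either one heavy element or many light ones. We hide both which groups should take light elements and which elements they should take.

### 4.1 The Instance

Fix a small $\delta>0$, let $N=\lceil2\ln(1/\delta)/\delta\rceil$, and let $k$ be large and even. There are $k$ groups, each with budget $k$. Group $i$ consists of a set $A_i$ of $kN$ elements of weight $1$ and a set $C_i$ of $N$ elements of weight $k$. Thus $n=\Theta(k^2)$. Let $A_0=\bigcup_iC_i$.

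Choose independently and uniformly a set $I\subseteq[k]$ of size $k/2$, sets $O_i\subseteq A_i$ of size $k$, and elements $c_i\in C_i$. Let $O_0=\{c_i:i\notin I\}$.

Let $\ell(x)=e^{-x}$ on $[0,\delta]$ and $\ell(x)=e^{-\delta}(1+\delta-x)$ on $[\delta,1]$. For $0\le i\le k$, define
$$\phi_i(S)=\min\Big\{1-\delta,\ 1-\ell\Big(\frac{|S\cap O_i|}{|O_i|}\Big)\exp\Big(-\frac{|S\cap(A_i\setminus O_i)|}{|O_i|}\Big)\Big\}.$$
Let $a(S)$ and $b(S)$ be the averages of $\phi_i(S)$ over $i\in I$ and over $i\in[k]\setminus I$. With $\gamma=1-1/e$ and $\lambda=\beta/(\beta+\gamma)$, set
$$\Psi(a,b)=1-\Big(1-\frac{a+b}2\Big)^2+\Big(\frac{|a-b|}2-\delta\Big)_+^2,$$
$$f(S)=\lambda\Psi(a(S),b(S))+(1-\lambda)\phi_0(S).$$

**Lemma 15.** *The function $f$ is monotone and submodular, takes values in $[0,1]$, and satisfies $f(\mathrm{OPT})\ge1-2\delta$.*

*Proof.* Applying a function with a non-negative, coordinatewise non-increasing gradient to monotone submodular functions gives a monotone submodular function. So does taking the minimum with a constant. Since $\ell$ is positive, decreasing and convex, every $\phi_i$ is monotone and submodular.

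Next,
$$\partial_a\Psi=1-\frac{a+b}2+\operatorname{sgn}(a-b)\Big(\frac{|a-b|}2-\delta\Big)_+.$$
This is at least $1-\max\{a,b\}\ge0$. It is non-increasing in both variables, because its last term is $\frac12$-Lipschitz in each. The same holds for $\partial_b\Psi$.

Finally, $\Psi\ge0$ and $0\le1-(1-a)(1-b)-\Psi(a,b)\le\delta$. The feasible set $O_0\cup\bigcup_{i\in I}O_i$ has $a=\phi_0=1-\delta$, so its value is at least $1-2\delta$. ∎

The following functions do not depend on the hidden choices:
$$\bar\phi_i(S)=\min\{1-\delta,\ 1-e^{-|S\cap A_i|/|O_i|}\},$$
$$\bar f(S)=\lambda\Big(1-\Big(1-\frac1k\sum_{i=1}^k\bar\phi_i(S)\Big)^2\Big)+(1-\lambda)\bar\phi_0(S).$$

**Lemma 16.** *For every fixed $S$, $\Pr[f(S)\ne\bar f(S)]\le e^{-\Omega_\delta(k)}$. If $S$ is feasible, then $\bar f(S)\le1-\beta^2$.*

*Proof.* Since $\ell(x)\le e^{-x}$, we have $\phi_i(S)=\bar\phi_i(S)=1-\delta$ whenever $|S\cap A_i|\ge|O_i|\ln(1/\delta)$. Otherwise, equality still holds if $|S\cap O_i|\le\delta|O_i|$.

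In this second case, $|S\cap O_i|$ is hypergeometric with mean at most $\delta|O_i|/2$ when $i\ge1$. When $i=0$, it is at most $\sum_{l=1}^k\mathbf 1[c_l\in S]$, a sum of independent variables with mean at most $\delta|O_0|/2$. By Hoeffding's inequality and a union bound, all $\phi_i(S)$ equal $\bar\phi_i(S)$ except with probability $e^{-\Omega_\delta(k)}$.

By Hoeffding's inequality for sampling without replacement, the averages of the fixed numbers $\bar\phi_i(S)$ over $I$ and its complement differ by at most $2\delta$, with a failure probability of the same form. When both events hold, $f(S)=\bar f(S)$.

Now let $S$ be feasible, and let $y$ be the fraction of groups in which it has no heavy element. Each of these groups has $\bar\phi_i\le\gamma$, and every other group has $\bar\phi_i=0$. Hence
$$\bar f(S)\le\lambda\big(1-(1-\gamma y)^2\big)+(1-\lambda)\big(1-e^{-2(1-y)}\big).$$
The right side is concave in $y$. At $y=1+\ln\beta$, we have $1-\gamma y=e^{-(1-y)}=\beta$, and the derivative is $2\lambda\gamma\beta-2(1-\lambda)\beta^2=0$. Its maximum is therefore $1-\beta^2$. ∎

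### 4.2 Proof of the Main Result

*Proof of Theorem 2.* Fix the random bits of the algorithm and count its output as one more query. Its queries on $\bar f$ do not depend on the hidden choices.

Suppose that it makes at most $e^{\eta k}$ queries, for a sufficiently small $\eta=\eta(\delta)>0$. By Lemma 16, with probability $1-o(1)$ it receives the same answers from $f$ and returns a set of value at most $1-\beta^2$.

Since $f\le1$, averaging over the random bits gives an instance on which its expected value is at most $1-\beta^2+o(1)$. By Lemma 15, the optimum is at least $1-2\delta$. Taking $\delta$ small in terms of $\varepsilon$ proves the theorem, because $k=\Theta(\sqrt n)$. ∎

## 5 Conclusion

The one element by which knapsack rounding overflows is harmless for a fixed number of knapsacks. When it must be removed from every group of a partition, the optimal ratio for monotone objectives drops from $1-1/e$ to a constant between $0.58384$ and $0.58394$.

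Our two bounds do not coincide. Capacity in the schedule is tight when a fraction $c/\tau\approx0.523$ of the groups should take light elements, while the hard instance uses the fraction $1/2$. The exact constant remains open. Other directions are to derandomize Algorithm 1 with a bounded-support EME, as [1, 4] do for a matroid and for a knapsack, and to determine the threshold for non-monotone objectives.
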